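# Bounded Regret of Fair LP-based Online Allocation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online allocation algorithm of Chen, Li and Ye (2021a), which re-solves an empirical linear program in each of $T$ periods and follows the analytic center of its optimal set. Their main theorem asserts bounded regret against the fluid benchmark under a "dual nondegeneracy" assumption. As stated, the theorem is false: on an instance with one resource and two order types, the assumption holds and every policy has regret $\Omega(\sqrt T)$. For the same algorithm and assumptions, we give a short proof that the regret is $O(m+n)+O(w\sqrt{nT})$. Here $m$ and $n$ count the resources and order types, and $w$ is the width of the dual optimal set. The asserted bound therefore holds whenever the dual optimum is unique, and under a rank condition it holds only then. The proof rests on one pathwise inequality for the inventory process. That inequality also improves the cumulative unfairness from $O(mn^9\log T)$ to $O(mn\log T)$, with no extra assumption.

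## 1 Introduction

An algorithm that rations scarce resources often has many equally profitable plans available, and they may treat people very differently. When requests arrive one at a time from an unknown population, the choice among these plans may also change as the algorithm learns.

For illustration, take a clinic with enough doses for half of its $T$ visitors. The visitors come from two equally frequent groups, and each dose given earns one unit of reward. Two rules are nearly optimal.

- Serve only the first group. This excludes the second group.
- Serve everyone until the stock is gone. This excludes those who come late.

The analytic center of the optimal plans instead serves each visitor with probability $1/2$. Chen, Li and Ye (2021a), henceforth CLY, designed an algorithm that tracks this center without knowing the arrival probabilities. Their Theorem 1 asserts that its regret is bounded, and their Proposition 1 that its cumulative deviation from the center is logarithmic. We refer throughout to the October 2021 version of their paper.

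### 1.1 Overview of Contributions

The regret theorem cannot be proved as printed. Halving the reward of the second group in the clinic example gives a counterexample (Section 3.2). We therefore prove a bound under the original assumptions that has one additional term, which vanishes when the dual optimum is unique.

The main difficulty is to show that the average remaining inventory stays near its initial value until an expected $O(1)$ periods remain. Because the probabilities are estimated, this process is not a martingale. The earlier proofs (Chen, Li and Ye, 2021a,b) handle its drift with a tuned initial phase, a schedule of error tolerances, a sequence of good events, an auxiliary frozen process and a lower threshold on $T$. CLY's fairness bound then needs a separate nonlinear recursion.

We replace all of these by one observation. With $k$ periods left, the accumulated drift is at most $W/\sqrt k$, where $W$ is a single random variable with second moment $O(n)$. The linear programming part also shortens: an exchange argument shows that the center is Lipschitz, and complementary slackness then gives all the stability we need. The upper bounds use no outside results beyond LP duality and the Hoeffding–Azuma inequality.

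In summary:

- We prove CLY's $O(m+n)$ regret bound for every horizon, with no remainder term, when the dual optimum is unique. The primal optimum need not be unique.
- We show that this condition cannot be dropped, and that it is necessary under a rank condition.
- We prove the fairness bound under the original assumptions, with $n$ in place of $n^9$.

### 1.2 Related Work

**Literature on fair allocation**

CLY's criterion adapts the individual fairness of Dwork et al. (2012) to decisions made over time. Balseiro, Lu and Mirrokni (2020) and Balseiro and Xia (2022) instead put fairness into the objective. The model, algorithm and performance measures below are CLY's.

**Literature on LP-based revenue management**

Table 1 lists the closest results.

| | Distribution | Regret | Condition on the fluid LP |
|---|---|---|---|
| Jasin and Kumar (2012) | Known | Bounded | Unique nondegenerate optimum |
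| Jasin (2015) | Unknown | $O(\log^2T)$ | Unique nondegenerate optimum |
| Chen, Li and Ye (2021b) | Unknown | Bounded | Unique nondegenerate optimum |
| CLY | Unknown | Bounded (false as stated) | Assumption 2 |
| This paper | Unknown | Bounded | Unique dual optimum |
| This paper | Unknown | $O(\sqrt T)$, tight | Assumption 2 |

*Table 1: Regret of re-solving against the fluid benchmark.*

We borrow several ideas from this literature. The martingale view of the average inventory is due to Jasin and Kumar (2012). The dual regret decomposition, and its reduction to the exit time from a stable region, follow Chen, Li and Ye (2021b). The $\sqrt T$ gap under degeneracy is known from Bumpensanti and Wang (2020) and Vera and Banerjee (2021), and Proposition 2 adapts the latter's comparison of two dual optima.

Li, Wang and Zhang (2024) and Li and Zhang (2026) obtain bounded regret with unknown probabilities and without nondegeneracy. They study different policies and the weaker hindsight benchmark.

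**Literature on LP sensitivity**

The Lipschitz property of the analytic center follows from the derivative bounds of Holder, Sturm and Zhang (2001). CLY apply those bounds after a change of variables that we also use. We prove the property directly, by a sign-compatible exchange of the kind used in the proximity theorem of Cook, Gerards, Schrijver and Tardos (1986).

Section 2 describes the model and Section 3 states the results. Section 4 presents the three lemmas behind them. Section 5 gives a further example, and the appendix contains the proofs.

## 2 Model, Performance Metric, and Algorithm

### 2.1 Problem Formulation

There are $m$ resources with initial inventory $B$. In period $t=1,\dots,T$ an order arrives with reward $r_t$ and resource request $a_t\in\mathbb R^m$. After seeing it, the decision maker chooses $x_t\in\{0,1\}$ irrevocably. The aim is to maximize $\sum_t r_tx_t$ subject to $\sum_t a_tx_t\le B$.

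### 2.2 Performance Measures

**Assumption 1 (Distribution).**

(a) The orders are i.i.d., and $(r_t,a_t)=(\mu_j,c_j)$ with probability $p_j>0$ for $j=1,\dots,n$. The types are known and $p$ is unknown.

(b) $\mu_j\in[0,1]$ and $c_j=(c_{1j},\dots,c_{mj})^\top\in[0,1]^m$.

(c) $B=Tb$ with $b>0$.

Write $\underline p=\min_jp_j$ and $\underline b=\min_ib_i$. For $q\ge0$ and $\beta\ge0$, let $\mathrm{LP}(q,\beta)$ be the program

$$\max\ \sum_jq_j\mu_jy_j\qquad\text{s.t.}\quad\sum_jq_jc_jy_j\le\beta,\quad 0\le y\le\mathbf 1.$$

Its *analytic center* $y(q,\beta)$ is the optimal solution that maximizes the sum of the logarithms of the $m+2n$ slacks, omitting those that vanish on the whole optimal set. A constraint is thus tight at the center exactly when it is tight at every optimum.

The fluid LP is $\mathrm{LP}(p,b)$, with value $\mathrm{OPT}$ and center $y^*$. For a policy that prescribes acceptance probabilities $y_t\in[0,1]^n$ in period $t$, the regret and cumulative unfairness are

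$$\mathrm{Reg}_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_tx_t,\qquad \mathrm{UF}_T=\mathbb E\sum_{t=1}^T\|y_t-y^*\|_2^2.$$

### 2.3 The LP-based Fair Algorithm

At the start of period $t$, let $k_t=T-t+1$ be the number of periods left, $B_t$ the inventory, and $b_t=B_t/k_t$. For $t\ge2$, let $\hat p_t$ be the empirical distribution of the first $t-1$ types.

**Algorithm 1 (Algorithm 2 of CLY).** Set $y_1=\mathbf 1$. For $t=2,\dots,T$:

1. Let $\mathcal B_t$ be the set of resources that are tight at $y(\hat p_t,b_t)$.
2. Set $b'_{it}=b_{it}$ for $i\in\mathcal B_t$, and $b'_{it}=b_i$ otherwise.
3. Set $y_t=y(\hat p_t,b'_t)$.

In each period $t$, an order of type $j$ is accepted with probability $y_{jt}$ if it fits in the inventory, and is rejected if it does not.

## 3 Results and Analysis

### 3.1 Main Results

The dual of $\mathrm{LP}(q,\beta)$ is

$$\min_{\lambda\ge0}\ \beta^\top\lambda+\sum_jq_j(\mu_j-c_j^\top\lambda)_+.$$

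Let $\mathcal D^*$ be its optimal set at $(p,b)$. Let $\mathcal B$ be the set of resources that are tight at $y^*$, and $\mathcal N$ the remaining resources. CLY's second assumption is the following.

**Assumption 2 (Dual nondegeneracy).** $\lambda_i>0$ for all $\lambda\in\mathcal D^*$ and all $i\in\mathcal B$.

Their Theorem 1 asserts that Assumptions 1 and 2 imply $\mathrm{Reg}_T\le O(m+n)+O(T^{3/2}e^{-T/2})$. They explicitly allow $\mathcal D^*$ to contain several points. We measure its size by

$$w_i=\max_{\lambda,\lambda'\in\mathcal D^*}|\lambda_i-\lambda_i'|,\qquad w=\sum_{i=1}^m w_i.$$

Our bounds also involve a Lipschitz constant $\chi$ and a stability radius $L$, both defined in Section 4. As in CLY, the notation $O(\cdot)$ hides the instance constants $L,\chi,\underline p,\underline b$, none of which depends on $T$. Put

$$\kappa=n+\frac4{L^2},\qquad \Gamma=\frac{8m+81\kappa}{L^2}=O(m+n).$$

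**Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge1$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le(1+5/\underline b)\,\Gamma+16\,w\sqrt{\kappa T}.$$

*In particular, $\mathrm{Reg}_T=O(m+n)$ if the dual optimum is unique.*

A unique dual optimum leaves room for the ties that make fairness an issue. In the clinic example $\mathcal D^*=\{1\}$, while every plan with $y_1+y_2=1$ is optimal. The fairness bound needs no uniqueness.

**Proposition 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathrm{UF}_T\le n\Gamma+\frac{42(\chi+1)^2}{\underline p^2}\,m\kappa\,(1+\log T).$$

As $T$ grows, this is $O(mn\log T)$. The next result is a converse to Theorem 1.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and suppose that the vectors $(c_{ij})_{i\in\mathcal B}$ with $y_j^*>0$ span $\mathbb R^{\mathcal B}$. If the dual optimum is not unique, then every policy has regret $\Omega(\sqrt T)$.*

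Under this rank condition, the regret of Algorithm 1 is therefore bounded if $w=0$ and is $\Theta(\sqrt T)$ if $w>0$. Section 5 considers an instance where the rank condition fails.

### 3.2 Why the Original Statement Fails

Take $m=1$, $n=2$, $c_1=c_2=1$, $\mu=(1,\frac12)$, $p=(\frac12,\frac12)$ and $b=\frac12$. The dual objective is

$$\tfrac12\big[\lambda+(1-\lambda)_++(\tfrac12-\lambda)_+\big].$$

Hence $\mathrm{OPT}=\frac12$ and $\mathcal D^*=[\frac12,1]$, so both assumptions hold.

Let $N$ be the number of type 1 arrivals. Any policy accepts at most $T/2$ orders, of which at most $\min\{N,T/2\}$ have type 1. Its reward is therefore at most $T/4+\frac12\min\{N,T/2\}$, and

$$\mathrm{Reg}_T\ge\tfrac12\,\mathbb E(T/2-N)_+\sim\sqrt{T/(32\pi)}.$$

The gap in CLY's argument lies in the proof of their Proposition 3. It treats $\sum_t\lambda_t^\top(b-a_tx_t)$ as a price times the leftover inventory, although $\lambda_t\in\mathcal D^*$ varies with $t$. The second term of Theorem 1 pays for this variation.

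## 4 Technical Analysis

Lemmas 1 and 2 are deterministic. They show that near $(p,b)$ the algorithm acts on a correct price and plans to spend exactly its average inventory of each binding resource. Lemma 3 shows that this describes all but an expected $\Gamma$ periods. Assumptions 1 and 2 are in force throughout.

### 4.1 Setup

We use complementary slackness in the following form. For $q>0$, a feasible $y$ and a vector $\lambda\ge0$ are optimal for $\mathrm{LP}(q,\beta)$ and its dual if and only if

$$\lambda_i>0\Rightarrow\text{resource }i\text{ is tight},\qquad\mu_j>c_j^\top\lambda\Rightarrow y_j=1,\qquad\mu_j<c_j^\top\lambda\Rightarrow y_j=0.\tag{1}$$

In particular, each $\lambda\in\mathcal D^*$ vanishes on $\mathcal N$. Also $\|\lambda\|_1\le1/\underline b$, since $b^\top\lambda\le\mathrm{OPT}\le1$.

We also use the maximal Hoeffding–Azuma inequality (Hoeffding, 1963; McDiarmid, 1998). Let $M$ be a finite martingale that starts at $0$ and whose $s$-th increment lies, given the past, in an interval of deterministic length $\sigma_s$. Then for $u>0$,

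$$\mathbb P\Big(\max_s|M_s|\ge u\Big)\le2\exp\Big(-2u^2\Big/\sum_s\sigma_s^2\Big).\tag{2}$$

For $q>0$, $\beta\ge0$ and $y=y(q,\beta)$, collect the rescaled slacks in the vector

$$v(q,\beta)=\Big(q\circ y,\ \ \beta-\sum_jq_jc_jy_j,\ \ q\circ(\mathbf 1-y)\Big),$$

where $\circ$ is the entrywise product.

**Lemma 1.** *There is a constant $\chi$, depending only on $c_1,\dots,c_n$, such that*

$$\|v(q,\beta)-v(q',\beta')\|_2\le\chi\,\|(q,\beta)-(q',\beta')\|_2.$$

The proof is in A3.

### 4.2 Regret Decomposition

Let $\bar r_t$ and $\bar a_t$ be the conditional means of $r_tx_t$ and $a_tx_t$ given all arrivals and decisions before period $t$. Fix one $\lambda\in\mathcal D^*$. Since $B_{T+1}=\sum_t(b-a_tx_t)$,

$$\mathrm{Reg}_T=\lambda^\top\mathbb EB_{T+1}+\mathbb E\sum_{t=1}^T\rho_t,\qquad\rho_t:=\mathrm{OPT}-\bar r_t-\lambda^\top(b-\bar a_t).\tag{3}$$

The first term values the unused inventory. The second charges for decisions that disagree with the price $\lambda$.

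### 4.3 The Stable Region

By Lemma 1 we can fix $0<L\le\frac12\min\{\underline p,\underline b\}$ such that the following hold whenever $\|q-p\|_\infty\le L$ and $\|\beta-b\|_\infty\le L$:

- every constraint that is slack at $y^*$ in $\mathrm{LP}(p,b)$ is slack at $y(q,\beta)$ in $\mathrm{LP}(q,\beta)$;
- for each resource in $\mathcal N$, the latter slack exceeds $L$.

Define

$$\Omega=\{\beta:\ |\beta_i-b_i|\le L\text{ for }i\in\mathcal B,\quad b_i-\beta_i\le L\text{ for }i\in\mathcal N\}.$$

Call period $t$ *accurate* if $t\ge2$ and $\|\hat p_t-p\|_\infty\le L$.

**Lemma 2.** *If period $t$ is accurate and $b_t\in\Omega$, then $\mathcal B_t=\mathcal B$, and:*

*(a) $\sum_j\hat p_{jt}c_{ij}y_{jt}$ equals $b_{it}$ for $i\in\mathcal B$ and is less than $b_{it}$ for $i\in\mathcal N$;*

*(b) some $\lambda_t\in\mathcal D^*$ satisfies $(\mu_j-c_j^\top\lambda_t)y_{jt}=(\mu_j-c_j^\top\lambda_t)_+$ for all $j$.*

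The proof is in A4.

### 4.4 Bounds for Regret and Cumulative Unfairness

Let $\tau\le T$ be the first period in which $b_t\notin\Omega$ or $k_t\le1/L$. For $t<\tau$ we have $B_{it}\ge k_t(b_i-L)\ge k_tL>1$. Every order then fits, so

$$\bar r_t=\sum_jp_j\mu_jy_{jt},\qquad\bar a_t=\sum_jp_jc_jy_{jt}.\tag{4}$$

Set $e_t=\|\hat p_t-p\|_1$ in accurate periods and $e_t=2$ in the others. For every $t<\tau$,

$$|\bar a_{it}-b_{it}|\le e_t\quad(i\in\mathcal B),\qquad\bar a_{it}-b_{it}\le e_t\quad(i\in\mathcal N).\tag{5}$$

In accurate periods this follows from (4) and Lemma 2(a). In the others it holds because $\bar a_{it}\in[0,1]$, $b_{it}\ge0$, and $b_{it}\le b_i+L\le2$ for $i\in\mathcal B$. The last step uses that a binding resource has $b_i\le1$.

Call period $t$ *regular* if it is accurate and $t<\tau$. Let $R$ be the number of irregular periods.

**Lemma 3.** *(a) $\mathbb ER\le\Gamma$.*

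*(b) For $i\in\mathcal B$ and $t\le T$, $\ \mathbb E\big[(b_{it}-b_i)^2\mathbf 1\{t<\tau\}\big]\le41\kappa/k_t$.*

Both parts come from the pathwise inequality (7) in A5. Part (a) gives bounded regret, because $\rho_t=0$ in every regular period when the dual optimum is unique (A1). Adding part (b) and Lemma 1 gives the fairness bound (A2).

## 5 An Example with Linearly Dependent Binding Resources

When the rank condition of Proposition 2 fails, several dual optima can still give Algorithm 1 unbounded regret. Let $\alpha=1/\sqrt2$, $p=(\frac13,\frac13,\frac13)$, $b=(\frac16,\frac16)$ and

$$\mu=(1,\tfrac14,\tfrac\alpha4),\qquad c_1=(1,1),\quad c_2=(1,0),\quad c_3=(0,\alpha).$$

Then $y^*=(\frac12,0,0)$ and $\mathcal D^*=\{\lambda:\lambda_1+\lambda_2=1,\ \lambda_1,\lambda_2\ge\frac14\}$, so both assumptions hold. Let $Z$ count the accepted orders of types 2 and 3. Pricing both resources at $\frac12$ shows that the reward is at most $T/6-\alpha Z/4$. Hence $\mathrm{Reg}_T\ge\alpha\,\mathbb EZ/4$.

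Suppose that $\mathbb EZ\le K$ for some $K\ge1$ and infinitely many $T\ge6$. By Markov's inequality, with probability at least $1/6$ the first order has type 2 and $Z\le6K$. The first order is accepted, so on this event, for all $t\ge2$,

$$B_{1t}-B_{2t}=\alpha u-u'\quad\text{for some integers }0\le u\le6K,\ \ 1\le u'\le6K.$$

As $\alpha$ is irrational, $|B_{1t}-B_{2t}|\ge\delta$ for some $\delta>0$ depending only on $K$. Subtracting the two equalities in Lemma 2(a) then gives $y_{2t}+y_{3t}\ge\delta/k_t$ in each regular period. By Lemma 3(a),

$$\mathbb EZ\ge\frac13\,\mathbb E\sum_{t\text{ regular}}(y_{2t}+y_{3t})\ge\frac\delta3\Big(\frac{\log T}6-\Gamma\Big).$$

This is a contradiction for large $T$, so $\mathrm{Reg}_T\to\infty$.

We do not classify all instances that have $w>0$ and fail the rank condition. For these, Theorem 1 gives only $O(\sqrt T)$.

## References

Balseiro S, Lu H, Mirrokni V (2020). Regularized online allocation problems: Fairness and beyond. arXiv:2007.00514.

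Balseiro S, Xia S (2022). Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447.

Bumpensanti P, Wang H (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Chen G, Li X, Ye Y (2021a). Fairer LP-based online allocation via analytical center. arXiv:2110.14621.

Chen G, Li X, Ye Y (2021b). An improved analysis of LP-based control for revenue management. arXiv:2101.11092.

Cook W, Gerards AMH, Schrijver A, Tardos É (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming* 34.

Dwork C, Hardt M, Pitassi T, Reingold O, Zemel R (2012). Fairness through awareness. *Innovations in Theoretical Computer Science*.

Hoeffding W (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Holder AG, Sturm JF, Zhang S (2001). Marginal and parametric analysis of the central optimal solution. *INFOR* 39(4).

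Jasin S (2015). Performance of an LP-based control for revenue management with unknown demand parameters. *Operations Research* 63(4).

Jasin S, Kumar S (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37(2).

Li G, Wang Z, Zhang J (2024). Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li M, Zhang J (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

McDiarmid C (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer.

Vera A, Banerjee S (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

## Appendix: Proofs for Sections 3 and 4

### A1 Proof of Theorem 1

We bound the terms of (3). For $i\in\mathcal B$, the inventory in period $\max\{\tau-1,1\}$ is at most $2(k_\tau+1)$, and $1\le k_\tau\le R$. Since inventory only decreases and $\lambda$ vanishes on $\mathcal N$, we get $\lambda^\top B_{T+1}\le4R/\underline b$. In every period, $\rho_t\le\mathrm{OPT}+\lambda^\top\bar a_t\le1+1/\underline b$. By Lemma 3(a), the leftover inventory and the irregular periods together contribute at most $(1+5/\underline b)\Gamma$.

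In a regular period, multiply Lemma 2(b) by $p_j$ and sum over $j$. By (4) and the optimality of $\lambda_t$,

$$\bar r_t-\lambda_t^\top\bar a_t=\sum_jp_j(\mu_j-c_j^\top\lambda_t)_+=\mathrm{OPT}-\lambda_t^\top b.$$

Thus $\rho_t=(\lambda_t-\lambda)^\top(b-\bar a_t)$. If the dual optimum is unique, this is zero and the proof is complete.

In general, (5) gives $\rho_t\le\sum_{i\in\mathcal B}w_i(|b_{it}-b_i|+e_t)$. By Lemma 3(b) and the moment bound (6) in A5, the regular periods contribute at most

$$w\sum_{t=1}^T\Big(\sqrt{41\kappa/k_t}+\sqrt{2\kappa/t}\Big)\le16\,w\sqrt{\kappa T}.\qquad\blacksquare$$

### A2 Proof of Proposition 1

The irregular periods contribute at most $n\,\mathbb ER\le n\Gamma$. In a regular period, Lemma 2 shows that $b_t'$ equals $b_t$ on $\mathcal B$ and $b$ on $\mathcal N$. Write

$$p\circ(y_t-y^*)=(\hat p_t\circ y_t-p\circ y^*)+(p-\hat p_t)\circ y_t.$$

Applying Lemma 1 to the first term gives

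$$\underline p^2\|y_t-y^*\|_2^2\le(\chi+1)^2\Big(\|\hat p_t-p\|_2^2+\sum_{i\in\mathcal B}(b_{it}-b_i)^2\Big).$$

We have $\mathbb E\|\hat p_t-p\|_2^2\le1/(t-1)$. By Lemma 3(b), the expected sum of the bracket over regular periods is therefore at most

$$\sum_{t=2}^T\Big(\frac1{t-1}+\frac{41m\kappa}{k_t}\Big)\le42\,m\kappa\,(1+\log T).\qquad\blacksquare$$

### A3 Proof of Lemma 1

In the rescaled slacks, $\mathrm{LP}(q,\beta)$ reads $\max\{f^\top v:Av=(\beta,q),\ v\ge0\}$, where

$$f=(\mu,0,0),\qquad A=\begin{pmatrix}C&I&0\\I&0&I\end{pmatrix},\qquad C=(c_1,\dots,c_n).$$

Rescaling shifts the sum of logarithms by a constant, so $v(q,\beta)$ is the analytic center of this program.

Let $v,v'$ be the centers for two right-hand sides, and let $d=v'-v$. Consider the closed cone

$$\mathcal S=\{h:\ h_ld_l>0\text{ whenever }h_l\ne0\},$$

which contains $d$. We claim that $\mathcal S\cap\ker A=\{0\}$.

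Suppose that $h\ne0$ lies in this intersection. For small $\varepsilon>0$, the points $v+\varepsilon h$ and $v'-\varepsilon h$ lie coordinatewise between $v$ and $v'$, strictly so where $h_l\ne0$. They are therefore feasible for the respective programs, and positive wherever $h_l\neq0$. Optimality of $v$ and $v'$ forces $f^\top h=0$, so both points are optimal.

By the definition of the center, $v_l,v_l'>0$ wherever $h_l\ne0$, and neither move increases the sum of logarithms. Differentiating at $\varepsilon=0$ gives

$$\sum_{l:\,h_l\ne0}\frac{h_l}{v_l}\le0\le\sum_{l:\,h_l\ne0}\frac{h_l}{v_l'}.$$

But $h_l/v_l-h_l/v_l'=h_ld_l/(v_lv_l')>0$ for each such $l$. This contradiction proves the claim.

By compactness of the unit sphere, $\|h\|_2\le\chi_{\mathcal S}\|Ah\|_2$ on $\mathcal S$ for some finite $\chi_{\mathcal S}$. The cone depends only on the sign pattern of $d$. Let $\chi$ be the largest such constant over the finitely many sign cones that meet $\ker A$ only at $0$, and take $h=d$. $\blacksquare$

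### A4 Proof of Lemma 2

Let $\beta$ equal $b_t$ on $\mathcal B$ and $b$ on $\mathcal N$. Let $y=y(\hat p_t,\beta)$, and let $\lambda_t$ be any dual optimum of $\mathrm{LP}(\hat p_t,\beta)$. By the choice of $L$, we have $\hat p_t>0$, and every constraint that is tight at $y$ is tight at $y^*$. Condition (1) therefore passes from $(y,\lambda_t)$ to $(y^*,\lambda_t)$, and so $\lambda_t\in\mathcal D^*$.

By Assumption 2, $\lambda_t$ is positive exactly on $\mathcal B$. Hence $y$ uses exactly $b_{it}$ of each resource $i\in\mathcal B$. By the choice of $L$, it uses less than $b_i-L\le b_{it}$ of each resource $i\in\mathcal N$.

By (1), the pair $(y,\lambda_t)$ is then also optimal for $\mathrm{LP}(\hat p_t,b_t)$. In that program the resources in $\mathcal B$ have positive prices, so they are tight at every optimum. The resources in $\mathcal N$ are slack at the optimum $y$, so they are slack at the center. Thus $\mathcal B_t=\mathcal B$, $b_t'=\beta$ and $y_t=y$. This gives (a), and (b) restates the last two conditions in (1). $\blacksquare$

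### A5 Proof of Lemma 3

*The pathwise inequality.* For $t\le T$, define

$$M_t=\sum_{s<t}\frac{\bar a_s-a_sx_s}{T-s},\qquad W=\sum_{s<T}\frac{e_s}{\sqrt{T-s}}.$$

The average inventory satisfies $b_{s+1}-b_s=(b_s-a_sx_s)/(T-s)$, so

$$b_t-b=M_t+\sum_{s<t}\frac{b_s-\bar a_s}{T-s}.$$

For $s<t$ we have $T-s\ge k_t$, and hence $\sum_{s<t}e_s/(T-s)\le W/\sqrt{k_t}$. By (5), for all $t\le\tau$,

$$\left.\begin{array}{ll}|b_{it}-b_i|&(i\in\mathcal B)\\[2pt] b_i-b_{it}&(i\in\mathcal N)\end{array}\right\}\ \le\ |M_{it}|+\frac W{\sqrt{k_t}}.\tag{7}$$

*The drift term.* For $t\ge2$ we have $e_t^2\le\kappa\|\hat p_t-p\|_2^2$. This follows from Cauchy–Schwarz in accurate periods, and from $\|\hat p_t-p\|_2>L$ in the others. Since $\mathbb E\|\hat p_t-p\|_2^2=\sum_jp_j(1-p_j)/(t-1)\le2/t$ and $e_1=2$,

$$\mathbb Ee_t^2\le2\kappa/t\qquad(1\le t\le T).\tag{6}$$

Minkowski's inequality and the convexity of the integrand give

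$$(\mathbb EW^2)^{1/2}\le\sum_{s=1}^{T-1}\frac{\sqrt{2\kappa}}{\sqrt{s(T-s)}}\le\int_0^T\frac{\sqrt{2\kappa}\,ds}{\sqrt{s(T-s)}}=\pi\sqrt{2\kappa}.$$

Thus $\mathbb EW^2\le20\kappa$.

*The martingale term.* Each coordinate of $M$ is a martingale whose $s$-th increment lies, given the past, in an interval of length $1/(T-s)$. Moreover $\sum_{s<t}(T-s)^{-2}\le2/k_t$. Hence $\mathbb EM_{it}^2\le1/(2k_t)$, and (2) gives

$$\mathbb P\Big(\max_{s\le t}\|M_s\|_\infty>L/2\Big)\le2m\,e^{-L^2k_t/4}.$$

*Conclusion.* Squaring (7) gives (b), since $2\,\mathbb EM_{it}^2+2\,\mathbb EW^2/k_t\le(1+40\kappa)/k_t$.

For (a), apply (7) at $t=\tau$. Either $k_\tau\le1/L$, or $W/\sqrt{k_\tau}>L/2$, or $\|M_\tau\|_\infty>L/2$. In each case,

$$k_\tau\le\frac1L+\frac{4W^2}{L^2}+\sum_{t=1}^T\mathbf 1\Big\{\max_{s\le t}\|M_s\|_\infty>L/2\Big\}.$$

Taking expectations gives $\mathbb Ek_\tau\le1/L+(80\kappa+8m)/L^2$. By (2) applied to the type counts, the expected number of inaccurate periods is at most $1+\sum_{s\ge1}2ne^{-2L^2s}\le1+n/L^2$. Every irregular period is inaccurate or is one of the last $k_\tau$ periods. Since $1+1/L+n/L^2\le\kappa/L^2$, we conclude that $\mathbb ER\le\Gamma$. $\blacksquare$

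### A6 Proof of Proposition 2

For $\lambda\in\mathcal D^*$, put $g_\lambda(j)=b^\top\lambda+(\mu_j-c_j^\top\lambda)_+$. This function has mean $\mathrm{OPT}$ under $p$. If $j_t$ is the type of order $t$, then every feasible allocation satisfies

$$\sum_tr_tx_t\le Tb^\top\lambda+\sum_t(r_t-a_t^\top\lambda)x_t\le\sum_tg_\lambda(j_t).$$

Apply this to distinct $\lambda,\lambda'\in\mathcal D^*$ and take the smaller bound. Since $\min\{u,u'\}=\frac12(u+u'-|u-u'|)$,

$$\mathrm{Reg}_T\ge\frac12\,\mathbb E\Big|\sum_{t=1}^T(g_\lambda-g_{\lambda'})(j_t)\Big|.$$

By the central limit theorem, this is at least a positive multiple of $\sqrt T$ for large $T$, unless $g_\lambda=g_{\lambda'}$.

Suppose that $g_\lambda=g_{\lambda'}$. Both prices vanish on $\mathcal N$ and they are distinct, so $\mathcal B\ne\emptyset$. Assumption 2 then gives $0\notin\mathcal D^*$. By (1), this rules out $y^*=\mathbf 1$, so some type has $y_j^*<1$. Both positive parts vanish for that type, whence $b^\top\lambda=b^\top\lambda'$.

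For each type with $y_j^*>0$, condition (1) lets us drop the positive-part signs, so $c_j^\top(\lambda-\lambda')=0$. The rank condition now forces $\lambda=\lambda'$, a contradiction. $\blacksquare$
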